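# SUBHESSIANS AT SADDLE POINTS AND $C^1$ SMOOTHING WITH THE LOSS OF ONE EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask what subhessians retain of a saddle point of index $k<n$ in dimension $n$. If the function is both paraconcave and of class $C^1$, Hessians at nearby points have asymptotically at least $n-k$ nonnegative eigenvalues, as in the smooth case. For $1\le k\le n-3$ neither assumption suffices alone. In particular, there is a $C^1$ function with a strict saddle point of index $k$ whose subhessians all have at most $\lceil n/(k+1)\rceil$ eigenvalues above $-1$. This number is optimal up to one, and exactly optimal when $k+1$ divides $n$. The construction also gives an approximation theorem: a continuous function on a closed ball whose subhessians have at most $q$ positive eigenvalues is a uniform limit of functions, of class $C^1$ inside the ball, whose subhessians have at most $q+1$.

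## 1. INTRODUCTION

As an application of limiting subhessians, Ioffe and Penot showed that a paraconcave function has a positive semidefinite generalized Hessian at each local minimum [9, Corollary 6.2]. For smooth functions this is the first case of a more general rule: at a saddle point of index $k$ in dimension $n$, the Hessian has at least $n-k$ nonnegative eigenvalues. We ask whether subhessians obey the general rule as well.

A minimum of $k+1$ quadratic functions can violate it, because the saddle point may lie on a corner, where the function cannot be touched from below. One might expect the rule to return for functions of class $C^1$. It does not. In $\mathbb R^4$ there is a $C^1$ function with a strict saddle point of index one such that *every* subhessian has two eigenvalues not exceeding $-1$. In general, class $C^1$ guarantees at most one more nonnegative eigenvalue than mere continuity does (Theorems 5.2 and 5.3). The rule does return if the function is both of class $C^1$ and paraconcave.

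Behind these facts is a question of approximation. Suppose that the subhessians of a continuous function on a closed ball have at most $q$ positive eigenvalues, where $1\le q<n$. Approximation by $C^{1,1}$ functions may force this number up to $n-\lfloor n/(q+1)\rfloor$. We prove that approximation by $C^1$ functions raises it by at most one, in every dimension (Theorem 5.1).

The difficulty in that theorem is that rounding a corner mixes the Hessians of the adjacent pieces, and so accumulates their positive directions. In Section 3 we first add fast oscillations which redistribute these directions among the pieces. The corner can then be partly rounded at no cost, and the process can be repeated. The difficulty in the positive result is that a paraconcave function may have infinite curvature exactly at the relevant points. In Section 4 we show that the index can be hidden there only if a whole set of slopes sits over a single point, which class $C^1$ forbids.

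## 2. DEFINITIONS AND ELEMENTARY PROPERTIES

Let $X$ be a Euclidean space of dimension $n$, with inner product $(u|v)$. The eigenvalues of a symmetric operator $A$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, and $\xi\otimes\xi$ is the operator $v\mapsto(\xi|v)\xi$. *Smooth* means $C^\infty$, and $C^{1,1}$ means that the gradient is locally Lipschitz. The *Hessian* $\nabla^2f(x)$ is the derivative of $\nabla f$ at $x$, where it exists. A function is *paraconcave* if it is locally the sum of a finite concave function and a multiple of $\|\cdot\|^2$.

Following [9], we call $A$ a *subhessian* of $f$ at $x$ if, for some $x^*$,
$$f(x+v)\ge f(x)+(x^*|v)+\tfrac12(Av|v)+o(\|v\|^2).$$
We use the following case of the fuzzy sum rule [9, Theorem 3.1], which rests on [2]. Suppose $f_1,f_2$ are lower semicontinuous and $f_1+f_2$ has a finite local minimum at $x$. Then for each $\varepsilon>0$ there are subhessians $A_i$ of $f_i$ at points $x_i$ with
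$$\|x_i-x\|<\varepsilon,\qquad |f_i(x_i)-f_i(x)|<\varepsilon,\qquad A_1+A_2\ge-\varepsilon I.$$

**Definition 2.1.** A continuous function on an open set is *$q$-concave* if each of its subhessians has at most $q$ positive eigenvalues.

The same bound then holds for the limiting subhessians. The property passes to locally uniform limits $f_j\to f$: if $A$ is a subhessian of $f$ and $\varepsilon>0$, then $A-\varepsilon I$ is a subhessian of $f_j$ at some point for large $j$.

**Definition 2.2.** A point $x$ is a *saddle point of index $k$* of $f$ if there is a homeomorphism $\Phi$ from a neighborhood of the origin in $\mathbb R^k\times\mathbb R^{n-k}$ onto a neighborhood of $x$, with $\Phi(0,0)=x$, such that
$$f(\Phi(y,0))\le f(x)\le f(\Phi(0,z)).$$
It is *strict* if the inequalities are strict for $y\ne0$ and $z\ne0$.

Saddle points of index zero are the local minima.

By the area formula, almost every value of a locally Lipschitz map of a Euclidean space into itself is *regular*: at each preimage the map has an invertible derivative.

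**Lemma 2.1.** *Let $G$ be a $C^{1,1}$ function on $\mathbb R^d$. Suppose that $K=\{\|\nabla G\|\le\eta\}$ is compact for some $\eta>0$, and that every invertible Hessian of $G$ on $K$ has more than $j$ negative eigenvalues. Let $\gamma_0$ be a continuous map of a compact $j$-dimensional polyhedron into $\mathbb R^d$, and let $\delta>0$, $b\in\mathbb R$. Then there is a homotopy $(\gamma_t)_{0\le t\le1}$ with $G\circ\gamma_t<G\circ\gamma_0+\delta$ and $G\circ\gamma_1<b$.*

*Proof.* Take a small regular value $p$ of $\nabla G$ and a smooth cutoff $\chi$ equal to $1$ near $K$. The critical points of $G-\chi\,(p|\cdot)$ are finite in number, lie in $K$, and have invertible Hessians. Near each of them, replace this function by its second order Taylor polynomial, using a cutoff at a small scale. Since the gradient is differentiable at that point, no new critical point appears.

We obtain a $C^{1,1}$ function $G_1$ with $|G_1-G|<\delta/4$ whose gradient is bounded away from zero outside a compact set. Along a trajectory of $-\nabla G_1/(1+\|\nabla G_1\|)$, either $G_1\to-\infty$ or the trajectory converges to a critical point. The starting points of the second kind form a countable union $S$ of Lipschitz images of balls of dimension at most $d-j-1$.

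Hence almost every translate of a piecewise linear approximation of $\gamma_0$ misses $S$. Move $\gamma_0$ to such a nearby map and then follow the flow. By compactness, a finite time suffices. $\square$

**Lemma 2.2.** *Let $f$ be continuous on an open ball $U$ whose center $x$ is a saddle point of index $k<n$, and let $\varepsilon>0$. Then $f+\varepsilon\|\cdot\|^2$ is not a locally uniform limit on $U$ of $C^{1,1}$ functions whose Hessians all have at most $n-k-1$ positive eigenvalues.*

*Proof.* Suppose that $G_j$ is such a sequence, and assume $f(x)=0$. Take concentric balls $B_1\Subset B_2\Subset U$. Take small closed balls $\Delta\subset\mathbb R^k$, $\Delta'\subset\mathbb R^{n-k}$ about the origin such that $D=\Phi(\Delta\times0)$ and $S=\Phi(0\times\Delta')$ lie in $B_1$. Write $\partial D,\partial S$ for the images of the boundary spheres.

As $D\cap S=\{x\}$, there is a smooth $\psi$ with $\|\nabla^2\psi\|<\varepsilon$ which is nonpositive on $D$, negative on $\partial D$, nonnegative on $S$ and positive on $\partial S$. For a small $\delta>0$ and large $j$, the function $G=G_j-\varepsilon\|\cdot\|^2+\psi$ satisfies
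$$G<\delta\text{ on }D,\quad G<-2\delta\text{ on }\partial D,\quad G>-\delta\text{ on }S,\quad G>2\delta\text{ on }\partial S.$$
Its Hessians have at least $k+1$ negative eigenvalues.

Let $\chi$ be a cutoff supported in $U$ and equal to $1$ on $B_2$. The function $\operatorname{dist}(\cdot,B_1)^3$ is convex and $C^2$. For large $M$, the gradient of $\chi G-M\operatorname{dist}(\cdot,B_1)^3$ has norm greater than $1$ outside $B_2$. So Lemma 2.1 applies to this function and to $\gamma_0=\Phi(\cdot,0)$ on $\Delta$, with $b=-\delta$.

The maps $(y,z)\mapsto\gamma_t(y)-\Phi(0,z)$ do not vanish on the boundary of $\Delta\times\Delta'$, and for $t=1$ they do not vanish at all. Thus they have degree zero. But the homotopy $\Phi(y,-\tau z)-\Phi(0,(1-\tau)z)$, $0\le\tau\le1$, joins the map for $t=0$ to the injective map $\Phi(y,-z)-x$, which has degree $\pm1$. $\square$

## 3. FUNCTIONS WITH CORNERS

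In this section $\Omega$ is a compact convex set with nonempty interior, and open subsets of $\Omega$ are understood in the relative topology. A *system* is a finite family $g=(g_c)_{c\in C}$ of smooth functions on $X$. Its *contact sets* are
$$\Sigma_c=\{x\in\Omega: g_c(x)=\min g(x)\}.$$
After a sufficiently small uniform change of $g$, the new contact sets lie in prescribed neighborhoods of the old ones. We use this fact without further mention.

The system has *type $q$* if for each $c$ there is a subspace $Y_c$ of codimension at most $q$ on which $\nabla^2g_c(x)$ is negative definite for all $x\in\Sigma_c$. The first two propositions adapt known arguments; see Section 6.

**Proposition 3.1.** *Let $f$ be continuous on a closed ball $\Omega$ and $q$-concave in its interior, with $q<n$. Then $f$ is a uniform limit on $\Omega$ of minima of systems of type $q$.*

*Proof.* Let $\Omega$ have center $0$ and radius $\rho$. Subtracting $\varepsilon\|\cdot\|^2$, we may assume that $\lambda_{q+1}(A)\le-2\varepsilon$ for all subhessians of $f$. Let $\mathcal F$ be the set of minima $w$ of systems of type $q$ with $w>f$ on $\Omega$. It is stable under finite minima. By Dini's argument, it suffices to show that the upper semicontinuous function $w_*=\inf\mathcal F$ equals $f$.

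For $b\in\partial\Omega$ and $\eta>0$, the function $f(b)+\eta+M(\rho^2-(b|x))-\|x-b\|^2$ belongs to $\mathcal F$ when $M$ is large. Thus $w_*=f$ on $\partial\Omega$.

Suppose that $f-w_*$ has a negative minimum. The fuzzy sum rule gives an interior point $x_2$ with $w_*(x_2)>f(x_2)$ and a subhessian $A_2$ of $-w_*$ at $x_2$ with $\lambda_{q+1}(-A_2)\le-\varepsilon$. So there are a quadratic polynomial $\varphi$, with Hessian $-A_2+\frac\varepsilon2I$, and a small closed ball $B$ about $x_2$ such that
$$\varphi(x_2)=w_*(x_2),\qquad \varphi>w_*\text{ on }\partial B,\qquad\varphi>f\text{ on }B.$$
Choose $w\in\mathcal F$ and $\eta>0$ with $\varphi-\eta>w$ on $\partial B$ and $\varphi-\eta>f$ on $B$. Extend $\varphi-\eta$ from $B$ to a smooth function $\tilde\varphi$ which exceeds $w$ on $\Omega\setminus B$. Then $\min(w,\tilde\varphi)$ belongs to $\mathcal F$ and is less than $w_*$ at $x_2$, a contradiction. $\square$

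**Proposition 3.2.** *If $(k+1)(q+1)\le n$, the minimum of a system of type $q$ is a uniform limit of smooth functions whose Hessians have at least $k+1$ negative eigenvalues on $\Omega$.*

*Proof.* By Sard's theorem, we can add small constants to the $g_c$ so that at each point the gradients of the functions in contact are affinely independent. Put $G_t=-t\log\sum_ce^{-g_c/t}$ and $\omega_c=e^{(G_t-g_c)/t}$. Then $G_t\to\min g$ uniformly as $t\downarrow0$, and
$$\nabla^2G_t=\sum_c\omega_c\nabla^2g_c-\frac1{2t}\sum_{c,c'}\omega_c\omega_{c'}(\nabla g_c-\nabla g_{c'})\otimes(\nabla g_c-\nabla g_{c'}).$$
Suppose the assertion fails at points $x_t$, along a sequence $t\to0$. We may assume that $x_t\to x$ and that the weights converge to a vector with support $J$. Then $x\in\Sigma_c$ for $c\in J$.

If $|J|\ge k+2$, the second sum eventually makes $\nabla^2G_t(x_t)$ negative definite on the span of the differences $\nabla g_c(x)-\nabla g_{c'}(x)$, $c,c'\in J$. If $|J|\le k+1$, the first sum eventually makes it negative definite on $\bigcap_{c\in J}Y_c$. In both cases the subspace has dimension at least $k+1$, a contradiction. $\square$

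The next theorem is the main construction of the paper.

**Theorem 3.3.** *Let $g$ be a system of type $Q\ge1$ such that $\operatorname{codim}Y_c<Q$ for all $c$ but at most one. Then $\min g$ is a uniform limit on $\Omega$ of continuous functions which are $C^1$ and $Q$-concave in the interior of $\Omega$, and concave along $Y=\bigcap_cY_c$.*

We need some bookkeeping. Choose a basis of each $Y_c^\perp$, and let $(\xi_a)_{a\in\mathcal A}$ be the disjoint union of these bases. We call the labels $a$ *directions*; the vectors $\xi_a$ need not be independent or distinct. Given continuous functions $\ell_{a,c}$ on $\Omega$, we say that the index $c$ *holds* $a$ at $x$ if $\ell_{a,c}(x)\ge0$. An index is *full* if it holds $Q$ directions. The pair $(g,\ell)$ is a *marked system* if:

- **(M1)** at each point, each direction is held by at most one index;
- **(M2)** at each point, no index holds more than $Q$ directions and at most one is full;
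- **(M3)** $\nabla^2g_c<\sum_a\ell_{a,c}\,\xi_a\otimes\xi_a$ on $\Sigma_c$, for every $c$.

The given system can be marked. Let $\ell_{a,c}$ be a large constant if $\xi_a$ was chosen for $Y_c^\perp$, and a negative constant close to zero otherwise.

Lowering $\ell$ preserves (M1) and (M2), and lowering it slightly preserves (M3). Hence $\ell$ may always be taken smooth.

The minimum of any marked system is $Q$-concave and concave along $Y$. Indeed, at $x\in\Sigma_c$ it is touched from above by $g_c$. The Hessian of $g_c$ is negative definite on the orthogonal complement of the vectors held by $c$, and this complement contains $Y$.

Put $\mu=1/(|C|+1)$. Fix $J\subset C$ with $|J|\ge2$, and put $\Sigma_J=\bigcap_{c\in J}\Sigma_c$. For $i\in J$ consider the open convex cones
$$\mathcal S_i=\{t\in\mathbb R^J: t_j<0\text{ for }j\ne i\},\qquad
\mathcal P_i=\{t\in\mathcal S_i:(1-\mu)t_j+\mu t_i<0\text{ for }j\ne i\}.$$
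A direction $a$ is *light* at $x$ if the vector $\ell_a(x)=(\ell_{a,j}(x))_{j\in J}$ lies in $\bigcup_i\mathcal P_i$. An index $i\in J$ is *light* at $x$ if all the directions it holds are light. Both conditions are open in $x$. If $i\in J$ holds a direction $a$ which is not light, then $\ell_{a,i}>0$.

**Lemma 3.4.** *Let $(g,\ell)$ be a marked system. Let $K\subset\Omega$ be compact and disjoint from $\Sigma_c$ for all $c\notin J$. There is a marked system $(g',\ell')$, with $g'$ arbitrarily close to $g$ in $C^1(\Omega)$, such that some index in $J$ is light at each point of $K$.*

*Proof.* Take an open set $W\supset K$ whose closure misses $\Sigma_c$ for $c\notin J$. For these $c$, lower $\ell_{a,c}$ so that it is negative on $W$ and unchanged on $\Sigma_c$. They play no further role.

*The basic move.* Let $a\in\mathcal A$ and $i\in J$. Let $O\subset W$ be an open set on which $\ell_{a,i}>0$ and no index other than $i$ is full, and let $K_0\subset O$ be compact. We claim that a $C^1$-small change of $g$, together with a change of $\ell_a$ inside $O$, gives a marked system with the following properties:

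1. $a$ is light on $K_0$ and wherever it was light before;
2. at the points of $O$ where $a$ is not light, it is still held by $i$.

Choose smooth cutoffs $0\le\chi_1,\chi_2\le1$, whose supports in $\Omega$ lie in $O$, with $\chi_2=1$ on $K_0$ and $\chi_1=1$ on the support of $\chi_2$. Choose smooth $1$-periodic functions $\beta_j\ge0$, $j\in J$, with mean $1$ and disjoint supports.

Let $v_j\in\mathbb R^J$ have $j$-th coordinate $|J|-1$ and all other coordinates $-1$. Then $\sum_jv_j=0$, and $v_j\in\mathcal P_j$ because $\mu|J|<1$. Take $L>0$ so large that $\ell_a+Lv_i\in\mathcal P_i$ on $K_0$, and set
$$\Gamma(x,s)=\big(1-\chi_1(x)+\chi_1(x)\beta_i(s)\big)\ell_a(x)+L\chi_2(x)\sum_{j\in J}\beta_j(s)v_j.$$
The mean of $\Gamma(x,\cdot)$ is $\ell_a(x)$. Each value of $\Gamma(x,\cdot)$ is a nonnegative multiple of $\ell_a(x)+L\chi_2(x)v_i$ or of some $v_j$. So for $x\in O$ it lies in $\overline{\mathcal S}_i\cup\bigcup_j\overline{\mathcal P}_j$. It lies in $\bigcup_j\overline{\mathcal P}_j$ if $x\in K_0$ or if $a$ was light at $x$.

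Let $\Xi(x,s)$ be smooth and periodic in $s$, with $\partial_s^2\Xi=\Gamma-\ell_a$. For $j\in J$ put
$$g_j'(x)=g_j(x)+R^{-2}\,\Xi_j\big(x,R(\xi_a|x)\big),\qquad
\ell'_{a,j}(x)=\Gamma_j\big(x,R(\xi_a|x)\big)-\eta\chi_1(x).$$
Then $g'\to g$ in $C^1(\Omega)$ as $R\to\infty$, and
$$\nabla^2g_j'-\ell'_{a,j}\,\xi_a\otimes\xi_a=\nabla^2g_j-\ell_{a,j}\,\xi_a\otimes\xi_a+O(\eta)+O(1/R).$$
So (M3) holds for small $\eta>0$ and large $R$. Where $\chi_1>0$, subtracting $\eta\chi_1$ moves a vector from the closure of one of our cones into the cone itself. Where $\chi_1=0$, the marking is unchanged. This gives (M1) and properties 1 and 2. Finally (M2) holds, because on $O$ no index holds more than $Q-1$ directions other than $a$.

*The iteration.* Let $E_r$ be the compact set of points of $K$ at which no index in $J$ is light and at most $r$ directions are light. We have $E_{-1}=\emptyset$, and we must make $E_{|\mathcal A|}$ empty. Suppose that $E_{r-1}=\emptyset$.

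Let $O_{a,i}$ be the open set of points of $W$ at which $\ell_{a,i}>0$, no index other than $i$ is full, and at least $r$ directions other than $a$ are light. These sets cover $E_r$. To see this, take for $i$ the full index, or any index in $J$ if none is full, and for $a$ a direction held by $i$ which is not light. Write $E_r$ as a union of compact sets $K_{a,i}\subset O_{a,i}$.

Apply the basic move to one pair $K_{a,i}\subset O_{a,i}$. At a point of $O_{a,i}$ there are two possibilities. Either $a$ is light after the move, and then at least $r+1$ directions are light. Or $a$ is held by $i$ and is not light, both before and after the move.

Hence $E_{r-1}$ stays empty, while $E_r$ gains no point and loses $K_{a,i}$. At the remaining points of $E_r$, the holders and the light directions are unchanged. So what remains in $E_r$ of any other $K_{a',i'}$ lies in the new $O_{a',i'}$. After finitely many moves $E_r$ is empty, and we proceed to $r+1$. $\square$

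**Lemma 3.5.** *Let $(g,\ell)$ be a marked system. Let $K\subset\Omega$ be compact and disjoint from $\Sigma_c$ for all $c\notin J$, and suppose that some index in $J$ is light at each point of $K$. For every small $\delta>0$ there is a marked system $(g',\ell')$ with the same contact sets such that $|\min g'-\min g|\le2\delta$ and:*

(a) *on $\Sigma_c\cap\Sigma_{c'}$ one has $\nabla g_c'-\nabla g'_{c'}=\kappa(\nabla g_c-\nabla g_{c'})$, where $0<\kappa(x)\le1$, and $\kappa=1-\mu$ on $K\cap\Sigma_J$;*

(b) *at $x\in\Sigma_c$, the vector $\nabla g_c'(x)$ is within $O(\delta)$, uniformly in $x$, of a convex combination of those $\nabla g_i(x)$ for which $g_i(x)\le\min g(x)+2\delta$.*

*Proof.* For $i\in J$ let $W_i$ be the open set of points outside $\bigcup_{c\notin J}\Sigma_c$ at which $i$ is light. These sets cover $K$. Choose smooth functions $-1\le\theta_i\le1$ and continuous functions $0\le\psi_i\le1$ such that, on $\Omega$,
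$$\psi_i=0\text{ outside }W_i,\qquad\psi_i=1\text{ where }\theta_i>-1,\qquad\max_i\theta_i=1\text{ on }K.$$

Let $m_\delta$ be the convolution of the minimum of $|J|+1$ variables with an even smooth probability density supported in $[-\delta/4,\delta/4]^{|J|+1}$. It is concave, and its partial derivatives are nonnegative with sum $1$. The derivative in a variable vanishes when that variable exceeds another one by more than $\delta/2$. For every $c\in C$ put
$$g_c'=(1-\mu)g_c+\mu\,m_\delta\big(g_c,\,(g_i-\delta\theta_i)_{i\in J}\big).$$
Thus $g_c'(x)=\Theta(g_c(x),x)$, where $\Theta$ does not depend on $c$ and $1-\mu\le\partial_1\Theta\le1$. So the contact sets are unchanged, the minimum changes by at most $2\delta$, and (a) holds with $\kappa=\partial_1\Theta$. On $K\cap\Sigma_J$ the first argument of $m_\delta$ exceeds another one by $\delta$, whence $\kappa=1-\mu$.

Let $x\in\Sigma_c$, and let $\omega_*$ and $(\omega_i)_{i\in J}$ be the partial derivatives of $m_\delta$ at the corresponding point. If $\omega_i>0$, then $g_i-\delta\theta_i\le g_c+\delta/2$. Hence $\psi_i=1$ and $g_i\le\min g+2\delta$ at $x$. This gives (b), and concavity gives
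$$\nabla^2g_c'\le(1-\mu+\mu\omega_*)\nabla^2g_c+\mu\sum_{i\in J}\omega_i\nabla^2g_i+O(\delta).\tag{1}$$
For $c\notin J$ all the $\omega_i$ vanish, and we keep $\ell_{a,c}$. For $c\in J$ we put
$$\ell'_{a,c}=(1-\mu)\ell_{a,c}+\mu\ell^+_{a,c}+\mu\sum_{i\in J\setminus\{c\}}\psi_i\,\ell^+_{a,i}.$$
For small $\delta$, the inequality (M3) for $g_i$ holds on $\{g_i\le\min g+2\delta\}$ with a margin independent of $\delta$. So (1) yields (M3) for the new pair.

Suppose that $\ell_{a,c}(x)<0$. By (M1), the last sum has at most one nonzero term. If there is one, its index $i$ holds $a$ and is light at $x$, so that $(1-\mu)\ell_{a,c}+\mu\ell_{a,i}<0$. In either case $\ell'_{a,c}(x)<0$. Thus no index acquires a direction, and (M1), (M2) persist. $\square$

*Proof of Theorem 3.3.* Let $d_J(g)$ be the maximum over $x\in\Sigma_J$ of the diameter of $\{\nabla g_c(x):c\in J\}$, and zero if $\Sigma_J$ is empty. This quantity is upper semicontinuous under $C^1$ convergence of $g$. Suppose that all $d_J$ are less than $\tau$. We show that finitely many applications of the two lemmas make all of them less than $(1-\mu)\tau$.

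Take $J$ maximal among the sets with $d_J\ge(1-\mu)\tau$. The points of $\Sigma_J$ where the diameter is at least $(1-\mu)\tau$ form a compact set $K_0$. By maximality it misses $\Sigma_c$ for $c\notin J$, and so does some compact neighborhood $K$ of $K_0$.

Apply Lemma 3.4 with a change so small that $K$ keeps this property, the new $K_0$ lies in $K$, and all valid inequalities $d_{J'}<\tau$ and $d_{J'}<(1-\mu)\tau$ persist. Then apply Lemma 3.5. It increases no $d_{J'}$ and makes $d_J<(1-\mu)\tau$. So one more set $J$ has been dealt with, and the claim follows.

If all $d_J<\tau$, a partition of unity gives a continuous vector field $V$ on $\Omega$ with
$$\|\nabla g_c-V\|<\tau\quad\text{on }\Sigma_c,\text{ for all }c.\tag{2}$$
For fixed $V$ and $\tau$, property (2) survives Lemma 3.4 when the change is small. By (b) and the convexity of balls, it also survives Lemma 3.5 when $\delta$ is small.

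Put $\tau_\nu=(1-\mu)^\nu\tau$. We thus obtain marked systems $g^\nu$ and continuous fields $V_\nu$ such that $g^{\nu'}$ satisfies (2) with $V_\nu$ and $\tau_\nu$ whenever $\nu'\ge\nu$. We can also make the sum of the uniform changes of the minima as small as we wish.

Then $\min g^\nu$ converges uniformly to a function $f$ close to $\min g$, and $V_\nu$ converges uniformly to a continuous field $V$. The gradients of the Lipschitz functions $\min g^\nu$ converge to $V$ in $L^\infty$. Hence $f$ is $C^1$ in the interior of $\Omega$. Both $Q$-concavity and concavity along $Y$ pass to the limit. $\square$

## 4. PARACONCAVE FUNCTIONS OF CLASS $C^1$

Let $f:X\to\mathbb R$ be such that $f-\frac\alpha2\|\cdot\|^2$ is concave for some $\alpha>0$. For $0<t<1/\alpha$ put
$$f^t(u)=\max_x\Big\{f(x)-\frac1{2t}\|x-u\|^2\Big\},$$
and let $P_t(u)$ be the unique maximizer. We use standard facts about these envelopes [10], [14]. The function $f^t$ is $C^{1,1}$, with $\nabla^2f^t\ge-I/t$ and $P_t(u)=u+t\nabla f^t(u)$. As $t\to0$, we have $f^t\to f$ and $P_t\to\mathrm{id}$ locally uniformly. If $f$ is differentiable at $x$, then $P_t(u)=x$ exactly when $u=x-t\nabla f(x)$, and in that case $\nabla f^t(u)=\nabla f(x)$.

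**Theorem 4.1.** *Suppose in addition that $f$ is $C^1$ on an open set $U$, and that all Hessians of $f$ in $U$ have at most $q$ positive eigenvalues. Then so do all Hessians of $f^t$ in $P_t^{-1}(U)$.*

*Proof.* **Step 1. Reduction.** Call $x\in U$ *regular* if the contingent cone $T$ to the graph of $\nabla f$ at $(x,\nabla f(x))$ is an $n$-dimensional subspace. This graph is locally the image of the graph of the Lipschitz map $\nabla f^t$ under $(u,p)\mapsto(u+tp,p)$. So $x=P_t(u)$ is regular if and only if $N=\nabla^2f^t(u)$ exists. In that case
$$T=\{(v,Hv+w):v\in V,\ w\in V^\perp\},$$
where $V$ is the range of $I+tN$ and $H=N(I+tN)^{-1}$ on $V$.

The pair $(V,H)$ is determined by $T$. We have $N=-I/t$ on $V^\perp$, and $H$ and $N$ have the same number of positive eigenvalues. If $V=X$, the continuity of $\nabla f$ gives $H=\nabla^2f(x)$.

Suppose that the theorem fails. Among the regular points at which $H$ has more than $q$ positive eigenvalues, choose $x_0$, with pair $(V_0,H_0)$, so that $s=\operatorname{codim}V_0$ is minimal. Then $s\ge1$.

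Let $A$ equal $H_0-\eta I$ on $V_0$ and $I$ on $V_0^\perp$, with $\eta>0$ so small that $A$ has at least $q+1+s$ positive eigenvalues. Put
$$h(v)=\zeta\Big[f(x_0+v)-f(x_0)-(\nabla f(x_0)|v)-\tfrac12(Av|v)\Big],$$
with $\zeta>0$ so small that $h-\frac14\|\cdot\|^2$ is concave. Passing from $f$ to $h$ keeps $V$ and replaces the form $H$ by $\zeta(H-A)|_V$.

If the latter form has at least $n-s$ positive eigenvalues, then $H$ has at least $(n-s)+(q+1+s)-n=q+1$. By minimality, $\dim V=n-s$. Hence the envelope $F=h^1$ has the following property near the origin:

> $(*)$ If $\nabla^2F(u)$ has at least $n-s$ positive eigenvalues, then it equals $-I$ on a subspace of dimension $s$.

Moreover $F(0)=0$ and $\nabla F(0)=0$. The Hessian $N_0=\nabla^2F(0)$ is positive definite on $V_0$ and equals $-I$ on $V_0^\perp$. Write $P(u)=u+\nabla F(u)$. Since $u=P(u)-\nabla h(P(u))$, the map $P$ is injective near the origin.

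**Step 2. A concave minimax function.** Let $\varphi(u)=\frac12(N_0u|u)$ and $\tilde F=\varphi+\chi(\cdot/\rho)(F-\varphi)$, where the cutoff $\chi$ equals $1$ near the unit ball. For small $\rho$ we have $\|\nabla\tilde F(u)\|\ge c_0\|u\|$ on $X$, with $c_0>0$. On $U_0=\{\|u\|<\rho\}$ we have $\tilde F=F$, property $(*)$ holds, and $P$ is injective.

Put $\Pi=\{\|p\|<c_0\rho/2\}$ and $F_p=\tilde F-(p|\cdot)$. For $p\in\Pi$, the inequality $\|\nabla F_p(u)\|\le c_0\rho/2$ implies $u\in U_0$.

We use chains with coefficients in $\mathbb Z_2$. Call an $s$-chain *essential* if its boundary misses $V_0$ and it represents the nonzero class of $H_s(X,X\setminus V_0)$. Let $m(p)$ be the infimum of the levels $\beta$ such that, for every $b$, some essential chain lies in $\{F_p<\beta\}$ and has its boundary in $\{F_p<b\}$.

Then $\inf_{V_0}F_p\le m(p)\le\sup_{V_0^\perp}F_p$, so $m(p)$ is finite. Outside a compact set, $F_p$ is a quadratic polynomial with invertible Hessian. The usual deformation argument therefore shows that $m(p)$ is a critical value of $F_p$.

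We claim that $\hat m=m-\frac12\|\cdot\|^2$ is concave on $\Pi$. Let $p(\sigma)=p_0+\sigma\xi$, with $\|\xi\|=1$, lie in $\Pi$ for $\sigma$ in $\Lambda=[\sigma_1,\sigma_2]$, where $\sigma_1<0<\sigma_2$. It suffices to show that
$$\min_{i=1,2}\big[m(p(\sigma_i))-\psi(\sigma_i)\big]\le m(p_0)\tag{3}$$
for every $\psi(\sigma)=\frac\kappa2\sigma^2+a\sigma$ with $\kappa>1$ and $a\in\mathbb R$. Indeed, one then chooses $a$ so that the two terms on the left agree, and lets $\kappa\to1$. Consider
$$G(u,\sigma)=F_{p(\sigma)}(u)-\psi(\sigma)-M\operatorname{dist}(\sigma,\Lambda)^3.$$
On the set $\{\|\nabla G\|\le c_0\rho/2\}$, the $u$-derivative gives $\|u\|=O(1+|\sigma|)$. The $\sigma$-derivative then gives $M\operatorname{dist}(\sigma,\Lambda)^2=O(1+|\sigma|)$. So for large $M$ this set is compact, and on it $p(\sigma)\in\Pi$ and $u\in U_0$.

On this set a Hessian of $G$ has the form
$$(v,\tau)\mapsto(Nv|v)-2\tau(\xi|v)-\kappa'\tau^2,\qquad N=\nabla^2F(u),\quad\kappa'>1.$$
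If it were invertible with at most $s$ negative eigenvalues, $N$ would have at least $n-s$ positive ones. By $(*)$, we would have $N=-I$ on an $s$-dimensional subspace $Y$. The form would then be negative definite on $Y\times\mathbb R$, which is impossible. Thus Lemma 2.1 applies to $G$ with $j=s$.

Let $\beta>m(p_0)$ and $b\in\mathbb R$. Choose $b'$ so low that $G(u,\sigma)<b'$ and $\sigma\in\Lambda$ imply $u\notin V_0$ and $F_{p(\sigma)}(u)<b$. Take a polyhedral essential chain $\Gamma$ in $\{F_{p_0}<\beta\}$ with boundary in $\{F_{p_0}<b'\}$. The homotopy of Lemma 2.1, for small $\delta$, sweeps out an $(s+1)$-chain $W$ in $\{G<\beta\}$ with
$$\partial W=\Gamma\times\{0\}+\Gamma',\qquad\Gamma'\subset\{G<b'\}.$$
We may take $W$ polyhedral and in general position with respect to the hyperplanes $\sigma=\sigma_i$. Let $W_i$ be its slices by these hyperplanes; their boundaries lie in $\Gamma'$.

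The part of $W$ in $X\times\Lambda$ has boundary $\Gamma\times\{0\}+W_1+W_2$ plus a part of $\Gamma'$. Project to $X$. That last part misses $V_0$, so one of the $W_i$ is essential. It lies in $\{F_{p(\sigma_i)}<\beta+\psi(\sigma_i)\}$, and its boundary lies in $\{F_{p(\sigma_i)}<b\}$. One value of $i$ occurs for arbitrarily low $b$. This proves (3).

**Step 3. A set on which $h$ is convex.** Let $E$ be the Borel set of $u\in U_0$ such that $\nabla^2F(u)$ exists and is invertible, $p=\nabla F(u)$ belongs to $\Pi$, and
$$m(p)=F_p(u),\qquad\nabla m(p)=-u.$$
Almost every $p\in\Pi$ is both a regular value of $\nabla\tilde F$ and a point of differentiability of $m$. We show that each such $p$ belongs to $\nabla F(E)$.

The function $F_p$ has finitely many critical points $u_i$. Choose $\xi$ orthogonal to none of the nonzero vectors among the $\nabla m(p)+u_i$. Let $u(\sigma)$ be a critical point of $F_{p+\sigma\xi}$ at the level $m(p+\sigma\xi)$. Along a sequence $\sigma\to0$ it converges to some $u_i$, and the invertibility of the Hessian gives $u(\sigma)-u_i=O(\sigma)$. Along this sequence,
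$$m(p+\sigma\xi)=F_p(u_i)-\sigma(\xi|u_i)+O(\sigma^2).$$
Hence $u_i\in E$. As $\nabla F$ is Lipschitz, it follows that $E$ has positive measure.

For $u\in E$ put $p=\nabla F(u)$ and $x=P(u)=u+p$. Then $h(x)=F(u)+\frac12\|p\|^2$, so $\hat m(p)=h(x)-(p|x)$ and $\nabla\hat m(p)=-x$. For a second point $u'\in E$, with corresponding $p'$ and $x'$, concavity gives $\hat m(p)\le\hat m(p')-(x'|p-p')$. That is,
$$h(x')\ge h(x)+(p|x'-x).\tag{4}$$

**Step 4. The contradiction.** By (4), $(p'-p|x'-x)\ge0$. At a density point $u\in E$ this gives $N(I+N)\ge0$ for $N=\nabla^2F(u)$. Since $N\ge-I$ is invertible, each of its eigenvalues is $-1$ or positive. By $(*)$ they are not all positive. So the range $V(u)$ of $I+N$ is a proper subspace. Pass to a compact subset of $E$ of positive measure on which $V(u)$ is continuous and has constant dimension $r<n$.

Let $u,u'$ belong to this subset, and put $v=x'-x$. Let $v^\perp$ be the component of $v$ orthogonal to $V(u)$, and put $w=25v^\perp$. Since $Nw=-w$, the definition of $F$ gives
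$$h(x+v)\le F(u+w)+\tfrac12\|p+v-w\|^2=h(x)+(p|v)+\tfrac12\|v\|^2-25\|v^\perp\|^2+o(\|v\|^2).$$
Comparing with (4), we get $\|v^\perp\|\le\|v\|/5$ whenever $\|v\|$ is below a threshold depending on $u$.

By a countable decomposition, there is a compact subset $E_*$ of positive measure with two properties. This inequality holds for all pairs of its points. Moreover, the orthogonal projections onto the $V(u)$, $u\in E_*$, are within $1/5$ of the projection $\pi$ onto one $r$-dimensional subspace $V_*$. Then $\|v-\pi v\|\le\frac25\|v\|$, so $\pi$ is injective on $P(E_*)$.

Since $P$ is injective, so is the Lipschitz map $\pi\circ P$ on $E_*$. For $r=0$ this is absurd. For $r\ge1$, its derivative $\pi(I+N)$ has rank $r$ on $E_*$. The coarea formula [5, 3.2.11] then gives
$$0<\int_{E_*}J_r(\pi\circ P)=\int_{V_*}\mathcal H^{n-r}\big(E_*\cap(\pi\circ P)^{-1}(y)\big)\,dy=0,$$
because each fiber contains at most one point and $n-r\ge1$. $\square$

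## 5. THE MAIN RESULTS

We begin with approximation and then turn to saddle points.

**Theorem 5.1.** *Let $f$ be continuous on a closed ball and $q$-concave in its interior, with $0\le q<n$. Then $f$ is a uniform limit of continuous functions which are of class $C^1$ and $(q+1)$-concave in the interior.*

*Proof.* Apply Proposition 3.1, and then Theorem 3.3 with $Q=q+1$. $\square$

**Theorem 5.2.** *Let $x$ be a saddle point of index $k<n$ of a function $f$ which is continuous near $x$.*

(a) *If $f$ is paraconcave and $C^1$ near $x$, there are points $x_j\to x$ at which the Hessian exists and*
$$\liminf_j\lambda_{n-k}(\nabla^2f(x_j))\ge0.$$

(b) *In general, there are subhessians $A_j$ at points $x_j\to x$ with*
$$\liminf_j\lambda_{\lfloor n/(k+1)\rfloor}(A_j)\ge0.$$

*Proof.* (a) Otherwise, for some $\varepsilon>0$, the Hessians of $f+\varepsilon\|\cdot\|^2$ near $x$ have at most $n-k-1$ positive eigenvalues. Extend this function from a small ball to $X$ as a finite concave function plus a multiple of $\|\cdot\|^2$. By Theorem 4.1, its envelopes contradict Lemma 2.2 on a smaller ball.

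(b) Otherwise some $f+\varepsilon\|\cdot\|^2$ is $q$-concave near $x$, with $q=\lfloor n/(k+1)\rfloor-1$. Propositions 3.1 and 3.2 then contradict Lemma 2.2. $\square$

The sequential form is necessary. The paraconcave $C^1$ function $z^2-|y|^{3/2}$ has a saddle point at the origin and no limiting subhessian there.

**Theorem 5.3.** *Let $1\le k<n$.*

(a) *There is a paraconcave function on $X$ with a strict saddle point of index $k$, all of whose subhessians have at most $\lfloor n/(k+1)\rfloor$ eigenvalues greater than $-1$.*

(b) *There is a $C^1$ function on an open subset of $X$ with a strict saddle point of index $k$, all of whose subhessians have at most $\lceil n/(k+1)\rceil$ eigenvalues greater than $-1$.*

*The same bounds hold for the limiting subhessians.*

If $k\le n-3$, then $\lceil n/(k+1)\rceil<n-k$. So in this range neither assumption in Theorem 5.2(a) can be dropped. When $k+1$ divides $n$, Theorem 5.2(b) cannot be improved even for $C^1$ functions.

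*Proof.* Write $X=Y\times Z$ with $\dim Y=k$, and split $Z$ orthogonally as $Z_0\oplus\dots\oplus Z_k$. Let $b_0,\dots,b_k\in Y$ be affinely independent with sum zero. Put
$$g_c(y,z)=(b_c|y)-\|y\|^2-\|z\|^2+2(k+1)\|z_c\|^2,\qquad f_0=\min_cg_c.$$
Averaging over $c$ gives $f_0\le\|z\|^2-\|y\|^2$. The linear equations
$$(b_c|y)=2\|z\|^2-2(k+1)\|z_c\|^2,\qquad 0\le c\le k,$$
have a unique solution $y=\gamma(z)=O(\|z\|^2)$, and $f_0(\gamma(z),z)=\|z\|^2-\|\gamma(z)\|^2$. So the origin is a strict saddle point of index $k$, with $\Phi(y,z)=(y+\gamma(z),z)$. The Hessian of $g_c+\frac12\|\cdot\|^2$ is negative definite on $Y_c=Z_c^\perp\supset Y$.

(a) Choose the splitting with $\dim Z_c\le\lceil(n-k)/(k+1)\rceil=\lfloor n/(k+1)\rfloor$. Then $f_0$ has the required properties.

(b) Let $Q=\lceil n/(k+1)\rceil$. Since $n-k\le(k+1)(Q-1)+1$, we can choose $\dim Z_0\le Q$ and $\dim Z_c\le Q-1$ for $c\ge1$. Take $r>0$ such that $\|\gamma(z)\|\le\|z\|/2$ for $\|z\|\le r$, and let $\Omega=\{\|y\|\le2r,\ \|z\|\le r\}$.

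Theorem 3.3 gives a continuous $f_1$ on $\Omega$, of class $C^1$ in the interior, with $|f_1-f_0|<r^2/4$. Moreover $f_1+\frac12\|\cdot\|^2$ is $Q$-concave and concave in $y$. Put $\varphi(z)=\max_{\|y\|\le2r}f_1(y,z)$. Then
$$\varphi(z)>\tfrac34\|z\|^2-\tfrac14r^2,\qquad\varphi(0)<\tfrac14r^2,\qquad f_1<-2r^2\ \text{ where }\|y\|=2r.$$
By strict concavity the maximum is attained at a unique point $y(z)$, which is interior and depends continuously on $z$. Also $\varphi$ attains its minimum at an interior point $z_*$.

The function $f=2f_1+\frac12\|z-z_*\|^2$ has a strict saddle point of index $k$ at $(y(z_*),z_*)$, with $\Phi(y,z)=(y+y(z_*+z),\,z_*+z)$. Its subhessians satisfy $\lambda_{Q+1}\le-2+1=-1$.

In both parts the eigenvalue inequalities pass to limits. $\square$

Finally, the approximating functions in Theorem 5.1 cannot in general be chosen paraconcave, and in particular not of class $C^{1,1}$.

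**Corollary 5.4.** *Let $1\le q<n$ and $q'<n-\lfloor n/(q+1)\rfloor$. There is a $q$-concave function on $X$ which is not, on any ball about the origin, a uniform limit of $q'$-concave functions that are both paraconcave and $C^1$.*

*Proof.* Put $k=\lfloor n/(q+1)\rfloor$, so that $\lfloor n/(k+1)\rfloor\le q$. Take $f_0+\frac12\|\cdot\|^2$, with $f_0$ from the proof of Theorem 5.3(a). If it were such a limit, Theorem 4.1 would let us replace the approximating functions, on a smaller ball, by $C^{1,1}$ functions whose Hessians have at most $q'\le n-k-1$ positive eigenvalues. This contradicts Lemma 2.2. $\square$

## 6. COMPARISON WITH OTHER WORKS

For $k=0$, Corollary 6.2 of [9] requires paraconcavity only. Theorems 5.2 and 5.3 show that for saddle points this is no longer enough. Index bounds for minimax points of functionals of class at least $C^2$ are classical; see Lazer and Solimini [11] and Fang and Ghoussoub [4]. Guerra and Tione [7] relate critical groups to the Hessian index for $C^{1,1}$ functions and for quasiregular gradient maps, under a positivity condition on the determinant. Lemma 2.1 belongs to this circle of ideas. Theorem 5.2(a) requires neither a determinant condition nor a lower bound on the Hessian, and $\nabla f$ need not be weakly differentiable.

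Up to sign, $q$-concave functions are the real $q$-convex functions studied by Słodkowski [15] and Pawlaschyk [12]. Their approximation by functions with corners is known [12], [15], following an idea of Bungart [1] in the complex case. Proposition 3.1 is a version of that result, with a fixed subspace for each piece. Słodkowski [15] also gives a counterexample to smooth approximation.

Diederich and Fornæss [3] determined the optimal loss of eigenvalues when complex $q$-convex functions with corners are smoothed. Proposition 3.2 and the count in Theorem 5.3(a) are real analogues of their work. Theorem 5.2(b) follows from these ideas, and we include it to measure Theorem 5.3(b). For *convex* constraints on the Hessian, smoothing without loss is available through Richberg's technique [8], from which the regularized minimum in Lemma 3.5 is borrowed. Theorem 5.1 concerns a nonconvex constraint. It shows that the dimension-dependent loss disappears in class $C^1$, while Corollary 5.4 shows that it persists for paraconcave $C^1$ functions. We know of no earlier result of either kind.

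The basic move in Lemma 3.4 is one-dimensional convex integration in the sense of Gromov [6]. The pairs $(V,H)$ of Section 4 come from Rockafellar's theory of Lipschitzian manifolds [13]. The function $m$ is the usual minimax value of a function that is quadratic at infinity, as in Viterbo [16].

Two points remain open. We do not know whether the loss of one eigenvalue in Theorem 5.1 is ever necessary. Accordingly, when $k+1$ does not divide $n$, we have not decided between $\lfloor n/(k+1)\rfloor$ and $\lceil n/(k+1)\rceil$ in class $C^1$; the first case is $n=3$, $k=1$. Also, our construction gives no Hölder exponent for the gradient.
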